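# A SHORT PROOF OF THE TAIL BOUNDS FOR NONDEGENERATE RANDOM CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random convex program (RCP) minimizes a linear objective under $N$ independently sampled convex constraints. Its violation probability $V^*$ is the probability that one more sampled constraint raises the optimal value. Calafiore bounded the upper tail of $V^*$ in terms of Helly's dimension, without assuming feasibility, and extended the bound to programs from which $r$ violated constraints are discarded. We give a short proof of both bounds under the hypotheses used in the original proof: at every sample size, the program is almost surely nondegenerate and has at most one optimal solution. Neither a regularized program nor a duality argument is needed. Instead, we multiply $1-V^*$ by an auxiliary random factor in $[0,1]$, and the product has exactly a beta distribution. An example shows that nondegeneracy of the retained problem alone would not suffice.

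**Key words.** scenario optimization, random convex programs, support constraints, beta distribution

**AMS subject classifications.** 90C25, 90C15, 60E15

## 1. Introduction

In a random convex program (RCP), a linear function of $x\in\mathbb R^d$ is minimized subject to convex constraints $f(x,\delta^{(i)})\le0$, $i=1,\dots,N$, whose parameters are drawn independently from a common distribution. The reliability of the result is measured by the probability $V^*$ that a fresh constraint raises the optimal value. One may also lower the cost by discarding $r$ sampled constraints, each of which must then be violated by the problem that remains. The main result of Calafiore [1, Theorem 3.3 for $r=0$, Theorem 4.1 in general] is that, under uniqueness and nondegeneracy hypotheses and for $N-r\ge\zeta$,

$$
\Pr\{V^*>\epsilon\}\le\binom{r+\zeta-1}{r}\sum_{j=0}^{r+\zeta-1}\binom Nj\epsilon^j(1-\epsilon)^{N-j}.\tag{1.1}
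$$

Here $\zeta\le d+1$ is Helly's dimension, the largest number of support constraints that occurs with positive probability. Infeasible instances are allowed.

The study of $V^*$ began with Calafiore and Campi [4, 5]. For feasible programs, and with $d$ in place of $\zeta$, the bound (1.1) is due to Campi and Garatti [6, 7]. When the number of support constraints always equals $\zeta$, a symmetry argument from [6] identifies the law of $V^*$ through its moments. The difficulty is that this number is in general random, with an unknown law that varies with $N$.

Two ways around this difficulty are known to us. The first constructs an auxiliary problem with a constant number of support constraints and verifies that it inherits the structure of the original one. This is done in [6], in [1], and most recently in [2, Corollary 4.6]. The second bounds the value of a generalized moment problem by duality [8, 9].

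We show that both can be skipped. Take $r=0$, and let $s$ be the number of support constraints. We exhibit variables $W_0,\dots,W_\zeta$ in $[0,1]$, independent of the sample, such that

$$
(1-V^*)\,W_s\ \sim\ \mathrm{Beta}(N-\zeta+1,\zeta).\tag{1.2}
$$

The proof multiplies two formulas for moments, after which the unknown probabilities sum to one. Since $W_s\le1$, the bound for $r=0$ is immediate, and a union bound gives the general case. The only outside tools are Helly's theorem, elementary formulas for the beta distribution, and the fact that a law on $[0,1]$ is determined by its moments.

Throughout, uniqueness and nondegeneracy are required almost surely at every sample size, before any removal. The proofs in [1] use them in this form, although Theorem 4.1 there words the hypothesis for the retained problem only. Under that literal wording, (1.1) has counterexamples for every $r\ge0$.

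Section 2 collects the preliminary facts. Section 3 proves (1.2) and compares the argument with earlier ones. Section 4 treats discarded constraints. Section 5, which is not needed for the proof, gives the counterexamples just mentioned. Appendix A proves the two deterministic lemmas.

## 2. Definitions and preliminary facts

Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $f_j:\mathbb R^d\to\mathbb R$ be convex and lower semicontinuous. For a finite index set $K$, consider

$$
P[K]:\qquad\min_{x\in\Omega}\ c^\top x\quad\text{subject to}\quad f_j(x)\le0,\ \ j\in K.
$$

Write $\mathrm{Obj}[K]$ for the optimal value, with $\mathrm{Obj}[K]=+\infty$ if the problem is infeasible. A finite optimal value is attained, and enlarging $K$ cannot decrease $\mathrm{Obj}[K]$.

**Definition 2.1.** The set of *support constraints* of $P[K]$ is

$$
\mathrm{Sc}(K)=\{k\in K:\ \mathrm{Obj}[K\setminus\{k\}]<\mathrm{Obj}[K]\}.
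$$

The problem is *nondegenerate* if $\mathrm{Obj}[\mathrm{Sc}(K)]=\mathrm{Obj}[K]$. It *violates* constraint $j$ if $\mathrm{Obj}[K\cup\{j\}]>\mathrm{Obj}[K]$.

Two observations follow directly. First, for $L\subseteq K$,

$$
\mathrm{Obj}[L]=\mathrm{Obj}[K]\ \Longrightarrow\ \mathrm{Sc}(K)\subseteq L,\tag{2.1}
$$

because $\mathrm{Obj}[K\setminus\{k\}]\ge\mathrm{Obj}[L]$ whenever $k\notin L$. Second, if $P[I]$ has a unique optimal solution $x^*$, then

$$
P[I]\text{ violates }j\iff f_j(x^*)>0.\tag{2.2}
$$

Indeed, the value is unchanged by constraint $j$ exactly when some optimal solution of $P[I]$ satisfies that constraint.

The next two lemmas are known; compare [1, section 2] and [2, Proposition 5.2]. They are proved in sections A.1 and A.2.

**Lemma 2.2.** *Let $I\subseteq K$. Suppose that $P[K]$ is nondegenerate and that $P[I]$ has at most one optimal solution. Then $P[I]$ violates no constraint of $K\setminus I$ if and only if $\mathrm{Sc}(K)\subseteq I$. In that case $\mathrm{Sc}(I)=\mathrm{Sc}(K)$.*

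**Lemma 2.3.** *One has $|\mathrm{Sc}(K)|\le d+1$, and $|\mathrm{Sc}(K)|\le d$ if $P[K]$ is feasible.*

**2.1. Beta distributions.** For integers $a,b\ge1$, the law $\mathrm{Beta}(a,b)$ has density

$$
p_{a,b}(t)=\frac{(a+b-1)!}{(a-1)!\,(b-1)!}\,t^{a-1}(1-t)^{b-1},\qquad 0<t<1.
$$

Put $\Phi(\epsilon;q,N)=\sum_{j=0}^q\binom Nj\epsilon^j(1-\epsilon)^{N-j}$, where $\binom Nj=0$ for $j>N$. If $W\sim\mathrm{Beta}(a,b)$, then $1-W\sim\mathrm{Beta}(b,a)$, and

$$
\mathbb E\,W^m=\prod_{i=a}^{a+b-1}\frac{i}{i+m},\qquad\Pr\{W>\epsilon\}=\Phi(\epsilon;a-1,a+b-1).\tag{2.3}
$$

We also recall that two laws on $[0,1]$ with the same moments coincide, since polynomials are dense in $C[0,1]$.

## 3. Random convex programs

**3.1. The setup.** Let $\delta^{(1)},\delta^{(2)},\dots$ be independent samples from a probability measure $\mathbb P$ on $\Delta$. Set $f_j(x)=f(x,\delta^{(j)})$ and $K_n=\{1,\dots,n\}$. The RCP with $N$ constraints is $P[K_N]$. The symbols $\Pr$ and $\mathbb E$ refer to the samples together with any auxiliary variables. As is customary, optimal values and removal rules are taken to be measurable functions of the samples.

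*Assumption 1 (convexity).* For each $\delta\in\Delta$, the function $f(\cdot,\delta)$ is convex and lower semicontinuous.

*Assumption 2 (uniqueness and nondegeneracy).* For every $n\ge1$, with probability one, $P[K_n]$ has at most one optimal solution and is nondegenerate.

**Definition 3.1 (Helly's dimension).** Let $s_n=|\mathrm{Sc}(K_n)|$. Helly's dimension $\zeta$ is the smallest integer such that $s_n\le\zeta$ almost surely for all $n\ge1$.

By Lemma 2.3, $\zeta\le d+1$, and $\zeta\le d$ if the problems $P[K_n]$ are almost surely feasible.

**Definition 3.2 (violation probability).** For a finite index set $I$, let

$$
V(I)=\mathbb P\{\delta\in\Delta:\ P[I]\text{ violates the constraint }f(x,\delta)\le0\}.
$$

Thus, given the samples indexed by $I$, the problem $P[I]$ violates the constraints $j\notin I$ independently, each with probability $V(I)$.

If $\zeta=0$, nondegeneracy gives $\mathrm{Obj}[I]=\mathrm{Obj}[\emptyset]$ almost surely for every $I$. Then every $V(I)$ vanishes almost surely, and there is nothing to bound. We therefore take $\zeta\ge1$.

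**3.2. The tail of the violation probability.** The second assertion of the following theorem is [1, Theorem 3.3].

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, let $N\ge\zeta$, and put $V^*=V(K_N)$. Independently of the samples, take*

$$
W_k\sim\mathrm{Beta}(N-\zeta+1,\ \zeta-k)\quad(0\le k<\zeta),\qquad W_\zeta=1.
$$

*Then $T=1-(1-V^*)W_{s_N}$ satisfies*

$$
V^*\le T,\qquad T\sim\mathrm{Beta}(\zeta,\ N-\zeta+1).\tag{3.1}
$$

*Consequently, for $\epsilon\in(0,1)$,*

$$
\Pr\{V^*>\epsilon\}\le\Phi(\epsilon;\zeta-1,N)\le\Phi(\epsilon;d,N).\tag{3.2}
$$

**3.2.1. Proof of Theorem 3.3.** Fix an integer $m\ge1$, and put

$$
\rho_j=\frac{N-j}{N+m-j},\qquad 0\le j<\zeta.
$$

Empty products equal one. For $0\le k\le\zeta$,

$$
\begin{aligned}
\mathbb E\big[(1-V^*)^m\,\mathbf 1\{s_N=k\}\big]
&=\Pr\{s_N=k,\ P[K_N]\text{ violates none of }N+1,\dots,N+m\}\\
&=\Pr\{s_{N+m}=k,\ \mathrm{Sc}(K_{N+m})\subseteq K_N\}\\
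&=\rho_0\cdots\rho_{k-1}\,\Pr\{s_{N+m}=k\}.
\end{aligned}\tag{3.3}
$$

The first equality follows by conditioning on the first $N$ samples, and the second is Lemma 2.2. For the third, exchangeability makes all $k$-element subsets of $K_{N+m}$ equally likely to be the support set. The fraction of them contained in $K_N$ is $\binom Nk/\binom{N+m}k=\rho_0\cdots\rho_{k-1}$.

By (2.3), the moment of $W_k$ supplies the remaining factors:

$$
\mathbb E\,W_k^m=\rho_k\cdots\rho_{\zeta-1}.\tag{3.4}
$$

Multiply (3.3) by (3.4) and sum over $k$. Since the $W_k$ are independent of the samples, and $s_N,s_{N+m}\le\zeta$ almost surely,

$$
\mathbb E\,(1-T)^m=\rho_0\cdots\rho_{\zeta-1}\sum_{k=0}^{\zeta}\Pr\{s_{N+m}=k\}=\rho_0\cdots\rho_{\zeta-1}=\mathbb E\,W_0^m.
$$

This holds for every $m$, so $1-T$ has the law of $W_0$. Also, $V^*\le T$ because $W_{s_N}\le1$. This proves (3.1). Now (3.2) follows from (2.3) and $\zeta\le d+1$. ∎

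**3.3. Comments on related proofs.** Enlarging the sample and identifying a law by its moments is the method of Campi and Garatti [6]. Identity (3.3), with essentially the proof given here, is Theorem 4.1 of Calafiore [2]. Closely related moment conditions underlie [8], and the case $m=1$, summed over $k$, is a form of the sampling lemma of Gärtner and Welzl [10]. The step that we believe to be new is the direct passage from (3.3) to (3.1).

The choice of $W_k$ is suggested by the regularization in [1, section 2.1], which builds on [10, 11]. There each constraint receives a random label, and a support set of size $k<\zeta$ is completed by the $\zeta-k$ other constraints with the largest labels. The smallest of these added labels is the $(\zeta-k)$th largest of $N-k$ uniform variables, so it has the law of $W_k$.

To use that construction, [1] defines a lexicographic objective and has to re-establish monotonicity, locality, and the properties of essential sets for it. Similarly, the passage from (3.3) to (3.2) in [2] adds marks, pads the support set, and tightens the acceptance rule so that the padded scheme again has the properties in Lemma 2.2. The proof above defines no second problem, so there are no such properties to verify. The construction and its verification are replaced by formula (3.4). Compared with [8, 9], there is no optimization over measures and no dual solution to find.

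The argument also identifies the slack in the first inequality of (3.2): it equals $\Pr\{V^*\le\epsilon<T\}$. In particular, equality holds when $s_N=\zeta$ almost surely.

Degenerate problems are outside the scope of Theorem 3.3. For these, [3] proves a bound with one more binomial term and shows that the extra term cannot in general be dropped.

## 4. Random convex programs with violated constraints

We now allow $r$ constraints to be discarded after the sample has been seen.

**Procedure 4.1.** Given $\delta^{(1)},\dots,\delta^{(N)}$, return a set $I^*\subseteq K_N$ of $N-r$ retained constraints such that, with probability one, $P[I^*]$ violates every constraint in $K_N\setminus I^*$.

The rule is otherwise arbitrary; the permutation invariance required in [1] is not needed. The next statement is the bound of [1, Theorem 4.1].

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, let $r\ge0$ and $N-r\ge\zeta$, and let $I^*$ be returned by Procedure 4.1. Then, for $\epsilon\in(0,1)$,*

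$$
\Pr\{V(I^*)>\epsilon\}\le\beta_{r,\zeta}(\epsilon)\le\beta_{r,d+1}(\epsilon),\tag{4.1}
$$

*where $\beta_{r,\zeta}(\epsilon)=\binom{r+\zeta-1}{r}\Phi(\epsilon;r+\zeta-1,N)$.*

**4.1. Proof of Theorem 4.1.** Put $n=N-r$ and $\varphi(v)=v^r\,\mathbf 1\{v>\epsilon\}$. For a fixed $n$-element set $I\subseteq K_N$, consider the event that $V(I)>\epsilon$ and $P[I]$ violates all $r$ constraints of $K_N\setminus I$. By conditioning on the samples in $I$, its probability is $\mathbb E\,\varphi(V(I))=\mathbb E\,\varphi(V(K_n))$. Up to a null set, these $\binom Nr$ events cover $\{V(I^*)>\epsilon\}$.

Since $\varphi$ is nondecreasing, (3.1) at sample size $n$ gives

$$
\Pr\{V(I^*)>\epsilon\}\le\binom Nr\int_\epsilon^1t^r\,p_{\zeta,\,n-\zeta+1}(t)\,dt=\binom{r+\zeta-1}{r}\int_\epsilon^1p_{r+\zeta,\,n-\zeta+1}(t)\,dt.
$$

The equality holds because both expressions are

$$
\frac{N!}{r!\,(\zeta-1)!\,(n-\zeta)!}\int_\epsilon^1t^{r+\zeta-1}(1-t)^{n-\zeta}\,dt.
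$$

By (2.3), their value is $\beta_{r,\zeta}(\epsilon)$. Finally, both factors of $\beta_{r,\zeta}(\epsilon)$ are nondecreasing in $\zeta$, and $\zeta\le d+1$. ∎

The bounds of [1, Corollaries 3.4 and 4.2] on constraint violation follow as well.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, the probability that $P[I^*]$ is feasible and its solution $x^*$ satisfies $\mathbb P\{\delta:f(x^*,\delta)>0\}>\epsilon$ is at most $\beta_{r,\zeta}(\epsilon)$.*

*Proof.* Almost surely, each of the finitely many problems $P[I]$ with $I\subseteq K_N$ and $|I|=N-r$ has at most one optimal solution. Whenever $P[I^*]$ is feasible, (2.2) then gives $\mathbb P\{\delta:f(x^*,\delta)>0\}=V(I^*)$. ∎

*Remark 4.1 (related results).* The reduction to $r=0$ by a union bound over the retained sets is due to Campi and Garatti [7]. It is included to make the proof of (1.1) complete.

## 5. Example: Nondegeneracy of the retained problem is not enough

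Equation (3.11) of [1] is derived from nondegeneracy at all sample sizes $n\ge\zeta$, and it enters the proofs of both Theorem 3.3 and Theorem 4.1 of that paper. We show that (4.1) can fail, for any given $r\ge0$, if nondegeneracy is assumed only for $P[I^*]$. That the bound for $r=0$ can fail for degenerate problems was shown in [3].

Let $\delta$ be uniform on $(0,3]$. Over $(t,u,\lambda,\mu,z_1,z_2,z_3)\in[0,3]^7$, minimize

$$
t+u+(z_1+z_2+z_3+7\mu),
$$

where a sample $\delta$ imposes

$$
t\ge\delta,\qquad z_{\lceil\delta\rceil}=\delta\lambda,\qquad\text{and, if }\delta>2,\quad u\ge3-\delta,\quad\lambda+\mu\ge1.
$$

These linear conditions form one convex constraint, obtained by taking the maximum of their residuals. The sampled values are almost surely distinct. Call a value *high* if it exceeds $2$. Say that there is a *repetition* if two values have the same ceiling; a repetition forces $\lambda=0$.

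For a nonempty sample, the optimal solution is unique. The variable $t$ equals the largest value. The variable $u$ equals $3$ minus the smallest high value, or $0$ if there is none. The remaining cost $g=z_1+z_2+z_3+7\mu$ is as follows:

- If no value is high, then $\lambda=\mu=0$ and $g=0$.
- If some value is high and there is no repetition, then $\lambda=1$, $\mu=0$, and $g$ is the sum of the values, which is at most $6$.
- If some value is high and there is a repetition, then $\lambda=0$, $\mu=1$, and $g=7$.

In every case, at most three values reproduce the optimal objective:

| Sample | Values that suffice |
|---|---|
| No high value | The largest value |
| At least two high values | The smallest and largest high values |
| One high value, with a repetition | The high value and two values with the same ceiling |
| One high value, no repetition | The whole sample |

Hence $\zeta\le3$ by (2.1). If the sample has exactly three values, deleting any value listed in the table lowers one of $t,u,g$ and raises none of them. So problems with three constraints are almost surely nondegenerate, and the last row gives $\zeta=3$.

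Now take $N=r+3$ and retain the three smallest values. This rule is permutation invariant, and the retained problem is nondegenerate with a unique solution. Every discarded constraint is violated, since its value exceeds $t$.

With positive probability, the retained values have ceilings $1$, $2$, and $3$. Almost every fresh value then creates a repetition and raises $g$ to $7$, so $V(I^*)=1$. On the other hand,

$$
\beta_{r,3}(\epsilon)=\binom{r+2}{r}\big(1-\epsilon^{r+3}\big)\longrightarrow0\qquad\text{as }\epsilon\to1.
$$

Thus (4.1) fails for $\epsilon$ close to one.

## Appendix A. Proofs

**A.1. Proof of Lemma 2.2.** If $\mathrm{Sc}(K)\subseteq L\subseteq K$, nondegeneracy gives $\mathrm{Obj}[K]=\mathrm{Obj}[\mathrm{Sc}(K)]\le\mathrm{Obj}[L]\le\mathrm{Obj}[K]$. Together with (2.1), this shows that, for $L\subseteq K$,

$$
\mathrm{Obj}[L]=\mathrm{Obj}[K]\iff\mathrm{Sc}(K)\subseteq L.\tag{A.1}
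$$

Suppose that $P[I]$ violates no constraint of $K\setminus I$. Either $P[I]$ is infeasible, or its solution is feasible for $P[K]$ by (2.2). In both cases $\mathrm{Obj}[I]=\mathrm{Obj}[K]$. Conversely, this equality excludes violations by monotonicity. Taking $L=I$ in (A.1) proves the first assertion.

If $\mathrm{Sc}(K)\subseteq I$ and $k\in I$, then (A.1) gives

$$
k\notin\mathrm{Sc}(I)\iff\mathrm{Obj}[I\setminus\{k\}]=\mathrm{Obj}[K]\iff\mathrm{Sc}(K)\subseteq I\setminus\{k\}\iff k\notin\mathrm{Sc}(K).
$$

Hence $\mathrm{Sc}(I)=\mathrm{Sc}(K)$. ∎

**A.2. Proof of Lemma 2.3.** Helly's theorem [12, Theorem 21.6] states that a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ members with empty intersection. We may assume $K\ne\emptyset$. Apply the theorem to

$$
H=\{x\in\mathbb R^d:c^\top x<\mathrm{Obj}[K]\},\qquad X_j=\{x\in\Omega:f_j(x)\le0\},\quad j\in K.
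$$

Let $L$ index the sets $X_j$ in the resulting subfamily, so that $|L|\le d+1$. No feasible point of $P[L]$ lies in $H$. Hence $\mathrm{Obj}[L]=\mathrm{Obj}[K]$, and $\mathrm{Sc}(K)\subseteq L$ by (2.1). If $P[K]$ is feasible, the subfamily must include $H$, and so $|L|\le d$. ∎
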